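# A short proof of the optimal value bounds in nonlinear programming with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Hladík (2011) describes the optimal value range of a nonlinear program whose objective and constraints depend on separate interval parameters. It gives a formula for the lower bound. For the upper bound it uses a dual problem satisfying weak duality and gives two inequalities: one when the duality gap is zero, and the reverse one when the dual objective and constraints share no interval parameter. We prove the whole theorem by two one-line chains of inequalities, without rearranging any nested extrema. The lower bound needs no computation of its own, since it is a special case of the upper bound argument.

**Keywords** Interval analysis · Nonlinear programming · Optimal value range · Duality · Dependence

**Mathematics Subject Classification** 90C30 · 90C31 · 90C46

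## 1 Introduction

When the data of an optimization problem are known only to lie in intervals, a basic question is how small and how large its optimal value can be. For linear programs, this was studied by Mráz (1998), Chinneck and Ramadan (2000), Fiedler et al. (2006) and Hladík (2009), among others. Hladík (2011, Theorem 4) extended the duality approach to general nonlinear programs and applied it to convex quadratic and posynomial geometric programming. The dual problem in that theorem corresponds to what Beck and Ben-Tal (2009) call an optimistic counterpart in robust optimization.

The original proof consists of three computations with nested infima and suprema, one for each assertion. Later, for linear programs, Novotná et al. (2018, proof of Theorem 8) stated the corresponding rearrangement of suprema as a single identity and combined it with duality. We know of no other proof of the general theorem, although we have not been able to consult the treatment in the monograph of Hladík (2025a).

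In this paper, we prove the theorem under its original assumptions and without auxiliary results. The original proof is already elementary, so the gain is one of economy. For the upper bound, we estimate the objective value at a single feasible point, which avoids the rearrangements. We then observe that this argument never uses the form of the primal problem, so a change of sign yields the lower bound as well.

The theorem, and the idea of exploiting the independence of the parameters, belong to Hladík (2009, 2011). Pointwise estimation is a standard device; see, e.g., Hladík (2025b, Proposition 2). Independently chosen parameters are also combined into one realization in Novotná et al. (2018, proof of Theorem 1).

We now fix the notation. Interval matrices and vectors are written in boldface, so that

$$\boldsymbol{A}=\{A \mid \underline{A}\le A\le\overline{A}\}$$

for given $\underline{A}\le\overline{A}$, with inequalities understood entrywise. Infima and suprema are taken in $[-\infty,\infty]$, with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

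## 2 General bounds

Let an interval matrix $\boldsymbol{A}$ and an interval vector $\boldsymbol{c}$ be given. A *scenario* is a pair $s=(A,c)$ from the box $\boldsymbol{s}=\boldsymbol{A}\times\boldsymbol{c}$. Each scenario determines a primal problem

$$p(s)=\inf\ f_c(x)\quad\text{subject to}\quad F_A(x)\le 0, \tag{1}$$

where $f_c:\mathbb{R}^n\to\mathbb{R}$ and $F_A:\mathbb{R}^n\to\mathbb{R}^m$. As the notation indicates, the objective depends only on $c$ and the constraints only on $A$. The bounds of the optimal value are

$$\underline{f}=\inf_{s\in\boldsymbol{s}}p(s),\qquad \overline{f}=\sup_{s\in\boldsymbol{s}}p(s).$$

Each scenario also determines a dual problem

$$d(s)=\sup\ g_s(y)\quad\text{subject to}\quad G_s(y)\le 0, \tag{2}$$

where $g_s:\mathbb{R}^k\to\mathbb{R}$ and $G_s:\mathbb{R}^k\to\mathbb{R}^l$. Throughout, we assume weak duality,

$$d(s)\le p(s)\quad\forall s\in\boldsymbol{s}. \tag{3}$$

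The duality gap is *zero* if

$$d(s)=p(s)\quad\forall s\in\boldsymbol{s}. \tag{4}$$

The functions $g_s$ and $G_s$ have *no interval parameter in common* if the entries of $s$ can be split as $s=(u,v)$ so that $g_s=g_u$ depends only on $u$ and $G_s=G_v$ only on $v$. Since $\boldsymbol{s}$ is a box, it splits accordingly as $\boldsymbol{s}=\boldsymbol{u}\times\boldsymbol{v}$.

Finally, put

$$
\begin{aligned}
f(x)&=\inf_{c\in\boldsymbol{c}}f_c(x), & M&=\{x \mid F_A(x)\le 0\text{ for some }A\in\boldsymbol{A}\},\\
g(y)&=\sup_{s\in\boldsymbol{s}}g_s(y), & N&=\{y \mid G_s(y)\le 0\text{ for some }s\in\boldsymbol{s}\},
\end{aligned}
$$

and write $\gamma=\sup_{y\in N}g(y)$.

**Theorem 1** (Hladík 2011) *In the setting (1)–(3), the lower bound is*

$$\underline{f}=\inf_{x\in M}f(x). \tag{5}$$

*If the duality gap is zero, then*

$$\overline{f}\le\gamma. \tag{6}$$

*If $g_s$ and $G_s$ have no interval parameter in common, then*

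$$\overline{f}\ge\gamma. \tag{7}$$

*Proof* 1. (Upper bound) If $G_s(y)\le 0$, then $y\in N$, so

$$g_s(y)\le g(y)\le\gamma. \tag{8}$$

Hence $d(s)\le\gamma$ for every $s$, and (4) gives (6).

For (7), let $y\in N$ and choose $v\in\boldsymbol{v}$ with $G_v(y)\le 0$. For every $u\in\boldsymbol{u}$, the point $y$ is feasible in the scenario $(u,v)$, so

$$g_u(y)\le d(u,v)\le p(u,v)\le\overline{f}. \tag{9}$$

Hence $g(y)\le\overline{f}$ for every $y\in N$, which is (7).

2. (Lower bound) Part 1 does not use (1), so $p$ may be any extended real function on $\boldsymbol{s}$ satisfying (3). Apply it to $-p$, with

$$\sup\ -f_c(x)\quad\text{subject to}\quad F_A(x)\le 0$$

in place of (2). This problem has value $-p(s)$, and its objective and constraints share no parameter. Thus both (6) and (7) hold, and together they read $-\underline{f}=\sup_{x\in M}(-f(x))$. This is (5). □

No optimum was assumed to be finite or attained, so infeasible and unbounded scenarios need no separate treatment. If $N$ is empty, then $\gamma$ and every $d(s)$ equal $-\infty$, and the proof applies unchanged. When the assumptions of (6) and (7) both hold, we obtain the exact formula $\overline{f}=\gamma$.

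## 3 Duality gap and dependencies

Each of the two additional assumptions enters the upper bound argument at a single point, so we can also see what is lost when it holds only approximately. Split $s=(u,v)\in\boldsymbol{u}\times\boldsymbol{v}$, where $v$ contains all the parameters of $G_s=G_v$. The objective $g_s=g_{u,v}$ may now depend on both groups.

**Proposition 2** *In the setting (1)–(3), let $\delta,\omega\ge 0$ be real numbers. If $p(s)\le d(s)+\delta$ for every $s\in\boldsymbol{s}$, then*

$$\overline{f}\le\gamma+\delta.$$

*If $g_{u,v'}(y)\le g_{u,v}(y)+\omega$ for all $u\in\boldsymbol{u}$, all $v,v'\in\boldsymbol{v}$ and all $y$ with $G_v(y)\le 0$, then*

$$\overline{f}\ge\gamma-\omega.$$

*Proof* By (8), we have $d(s)\le\gamma$ for every $s$, which gives the first claim. For the second, let $y\in N$ and choose $v$ with $G_v(y)\le 0$. As in (9), every scenario $(u,v')$ satisfies

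$$g_{u,v'}(y)\le g_{u,v}(y)+\omega\le\overline{f}+\omega.$$

Hence $g(y)\le\overline{f}+\omega$ for every $y\in N$. □

Both estimates can hold with equality for positive $\omega$ and $\delta$. In particular, neither additional assumption of Theorem 1 can simply be dropped.

*Example 3* For $a\in[1,2]$, consider the linear program and its dual

$$
\begin{aligned}
p(a)&=\inf\ x &&\text{subject to}\quad ax\ge a,\quad x\ge 0,\\
d(a)&=\sup\ ay &&\text{subject to}\quad ay\le 1,\quad y\ge 0.
\end{aligned}
$$

We have $p(a)=d(a)=1$ for every $a$, so $\overline{f}=1$. The parameter $a$ occurs in both the dual objective and the dual constraints. Here $N=[0,1]$ and $g(y)=2y$ on $N$, so $\gamma=2$ and (7) fails. Since $a'y\le ay+1$ for all $a,a'\in[1,2]$ and $y\in N$, Proposition 2 applies with $\omega=1$, and indeed $\overline{f}=\gamma-\omega$.

Now fix $a=1$ and replace the dual objective by $y-\delta$, where $\delta>0$. Weak duality still holds, the gap is $\delta$, and $\gamma=1-\delta$. Thus (6) fails, and $\overline{f}=\gamma+\delta$.
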